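# A SHORT PROOF OF THE OPTIMAL RATES FOR FINITE MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (1995) stated that a minimum distance estimator of a mixing distribution with at most $m$ support points attains the optimal rate $n^{-1/4}$, locally uniformly. Heinrich and Kahn (2018) showed that the uniform statement is false and gave two corrections. We prove both by one elementary argument, for a scalar parameter in a compact set. Under Chen's strong identifiability condition, the rate $n^{-1/4}$ holds at every fixed mixing distribution. Under strong identifiability of order $q=2(m-m_0)+1$, the rate $n^{-1/(2q)}$ holds uniformly near a distribution with $m_0$ support points. The argument applies Newton's interpolation formula at the sign changes of the difference of two mixing distributions. Under moment conditions at an interior support point, a finite difference gives both Chen's lower bound and the sharp local minimax lower bound.

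## 1. Introduction

Let $f(x,\theta)$ be a density on the line with respect to a $\sigma$-finite measure $\mu$, with distribution function $F(x,\theta)$, where $\theta$ ranges over a compact set $\Theta\subset\mathbb R$. Write $\mathcal G_m$ and $\mathcal G_{\le m}$ for the distributions on $\Theta$ with exactly $m$ and at most $m$ support points. We observe $n$ independent variables with density

$$f(x,G)=\int f(x,\theta)\,dG(\theta),\qquad G\in\mathcal G_{\le m},\tag{1.1}$$

and distribution function $F(x,G)$. The error in estimating $G$ is measured by

$$W_p(G,G')=\Big(\int_0^1|G^{-1}(u)-G'^{-1}(u)|^p\,du\Big)^{1/p},\qquad p\ge1.$$

Here $W_1=\int|G-G'|\,d\theta$ is the $\mathcal L_1$-metric used by Chen (1995), and $W_1\le W_p$. The classes $\mathcal G_{\le m}$ are compact in these metrics.

Chen's main result has two halves. His Theorem 1 excludes a locally uniform rate better than $n^{-1/4}$ near a $G_0$ with $m_0<m$ support points. His Theorem 2 says that a minimum distance estimator attains $n^{-1/4}$ uniformly near $G_0$. **The second half is false as printed**, as Heinrich and Kahn (2018) discovered; Section 4 contains a counterexample. They showed that it becomes true if uniformity is dropped, or if the rate is changed to $n^{-1/(4(m-m_0)+2)}$ and identifiability of higher order is assumed. They also showed that the latter rate is optimal under regularity conditions. We prove Chen's lower bound, both corrections and this optimality. The rates are due to these authors, and our contribution is the proof.

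The difficulty is to bound $W_p(G,G')$ by the distance between the two mixtures when support points merge at different speeds. Heinrich and Kahn arrange these speeds in a tree and carry Taylor expansions through its nodes. For normal mixtures, Wu and Yang (2020) instead prove moment comparison theorems by polynomial interpolation and majorization. Wei, Nguyen and Mukherjee (2023) extend the bounds, and their connection with moments, to general test functions and vector parameters. See Nguyen and Wei (2026) for a survey and Le et al. (2026) for finer losses. Our argument is confined to a scalar parameter. It needs no tree, no remainder estimate and no moment comparison theorem, and it gives the pointwise and uniform bounds together.

We keep Chen's plan of normalizing the coefficients of an expansion and passing to a limit, but replace his Taylor expansion by an exact formula. Placing interpolation nodes at sign changes is a classical device from the theory of Tchebycheff systems [Karlin and Studden (1966)]. Those systems were applied to the recovery of atomic measures by Schiebinger, Robeva and Recht (2015). Interpolating a step function to control a Wasserstein distance is an idea of Wu and Yang (2020), and divided differences were used for sparse moment problems by Fan and Li (2023).

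Section 2 gives the lower bounds and Section 3 the upper bounds. Section 4 checks the conditions for exponential families. The three lemmas are proved in the Appendix.

## 2. A limit on the rate of convergence

We first construct two mixing distributions that are hard to tell apart. Let $G_0\in\mathcal G_{m_0}$ put mass $w>0$ at an interior point $a$ of $\Theta$. For an integer $q\ge1$ and small $h>0$, set

$$Q_h^{+}=2^{1-q}\sum_{k\text{ even}}\binom qk\delta_{a+(k-1)h},\qquad Q_h^{-}=2^{1-q}\sum_{k\text{ odd}}\binom qk\delta_{a+(k-1)h},$$

$$G_h^{\pm}=G_0+w(Q_h^{\pm}-\delta_a).\tag{2.1}$$

The supports of the probability distributions $Q_h^+$ and $Q_h^-$ are at distance $h$, so

$$W_1(G_h^+,G_h^-)\ge wh,\qquad W_1(G_h^\pm,G_0)\le qh.\tag{2.2}$$

The signed measure $Q_h^+-Q_h^-$ is a multiple of the $q$th finite difference. This is an explicit form of the moment matching used by Heinrich and Kahn (2018) and Wu and Yang (2020).

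We use either of two regularity conditions. Derivatives are always taken in $\theta$.

**(A$_q$)** For some $\eta>0$, each $f(x,\cdot)$ is $q$ times continuously differentiable on $[a-\eta,a+\eta]$, and, with $0/0=0$,

$$\sup_{|\theta-a|\le\eta}\int\frac{f^{(q)}(x,\theta)^2}{f(x,a)}\,d\mu(x)<\infty .$$

**(B)** For $X$ with density $f(\cdot,a)$, the variable $A=f''(X,a)/f(X,a)$ has mean zero and finite variance. On a fixed neighborhood of $a$, the fourth derivative exists and $|f^{(4)}(x,\theta)|\le L(x)f(x,\theta)$, where $EL(X)<\infty$.

For densities with a common support, Assumption A of Heinrich and Kahn implies (A$_q$) with $q=2(m-m_0)+1$. Condition (B) follows from the conditions of Chen's Proposition 1 and the identity $EA=0$, which he also uses. In his notation, take $L=|f^{(4)}(\cdot,a)/f(\cdot,a)|+g$.

Let $\rho(G,G')=\int\{f(x,G)f(x,G')\}^{1/2}\,d\mu(x)$.

**LEMMA 1.** *Suppose that* (A$_q$) *holds, or that $q=2$ and* (B) *holds. Then there is a constant $C$ such that $\rho(G_h^+,G_h^-)\ge1-Ch^{2q}$ for all small $h$.*

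The proof is in the Appendix. Le Cam's (1973) two-point argument now gives the lower bounds.

**THEOREM 1.** *Let $G_0$ and $a$ be as above, assume the conditions of Lemma 1, and put $h=n^{-1/(2q)}$. There is $c>0$ such that, for all large $n$ and every estimator $T_n$,*

$$\max_{G\in\{G_h^+,\,G_h^-\}}P_G\{W_1(T_n,G)\ge c\,n^{-1/(2q)}\}\ge c .$$

**PROOF.** Let $p_+$ and $p_-$ be the two densities of the sample. By (2.2), the events $\{W_1(T_n,G_h^\pm)<wh/2\}$ are disjoint. The probabilities of their complements, under $p_+$ and $p_-$ respectively, therefore add up to at least

$$\int\min(p_+,p_-)\ge\frac12\Big(\int\sqrt{p_+p_-}\Big)^2=\frac12\rho(G_h^+,G_h^-)^{2n}\ge\frac12\Big(1-\frac Cn\Big)^{2n}.$$

The first inequality is Cauchy–Schwarz, with $\int\max(p_+,p_-)\le2$. The last expression has a positive limit. $\square$

For $q=2$ we have $G_h^-=G_0$ and $G_h^+\in\mathcal G_{m_0+1}$. This gives Chen's lower bound $n^{-1/4}$ whenever $m_0<m$. For $q=2(m-m_0)+1$, both distributions lie in $\mathcal G_m$, within $qn^{-1/(2q)}$ of $G_0$. This gives the lower bound of Heinrich and Kahn (2018, Theorem 3.2).

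## 3. Attaining the rate

We use Chen's identifiability condition, extended to any order as by Heinrich and Kahn.

**DEFINITION 1.** The family is *strongly identifiable of order $q$* if each $F(x,\cdot)$ is $q$ times continuously differentiable and, for any distinct $a_1,\dots,a_r\in\Theta$, the functions

$$x\mapsto F^{(k)}(x,a_j),\qquad 0\le k\le q,\quad 1\le j\le r,$$

are linearly independent. If $\Theta$ is not an interval, differentiability refers to a neighborhood of $\Theta$.

The hypotheses of Chen's Theorem 2 imply this condition with $q=2$. Those of Heinrich and Kahn's Theorem 3.3 imply it for all $q\le2m$. Both papers also require continuity of the highest derivative uniformly in $x$, which we do not need.

For a finitely supported signed measure, list the nonzero masses from left to right. A *sign change* is a pair of consecutive masses with opposite signs. The following formula is the basis of the proof.

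**LEMMA 2.** *Let $\nu$ be a finitely supported signed measure on an interval $I$, with at most $q$ sign changes. There are numbers $c_0,\dots,c_q$, depending only on $\nu$, such that every $\varphi\in C^q(I)$ satisfies*

$$\int\varphi\,d\nu=\sum_{k=0}^qc_k\,\varphi^{(k)}(\xi_k)$$

*for some $\xi_0,\dots,\xi_q\in I$, which may depend on $\varphi$.*

Put $D(G,G')=\sup_x|F(x,G)-F(x,G')|$. We apply Lemma 2 to $G-G'$ near each limiting support point. Taking $\varphi$ to be a smooth step shows that the coefficients control $W_q^q$. Taking $\varphi=F(x,\cdot)$ shows that $D$ controls the coefficients. This yields the next lemma.

**LEMMA 3.** *Let $1\le m_0\le m$, and let $\mathcal K\subset\mathcal G_{\le m}$ be compact. Suppose that either*

(a) *every member of $\mathcal K$ has exactly $m_0$ support points, and $q=2$; or*

(b) *every member of $\mathcal K$ has at least $m_0$ support points, and $q=2(m-m_0)+1$.*

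*If the family is strongly identifiable of order $q$, there is a constant $C$ such that*

$$W_q(G,G')^q\le C\,D(G,G')\qquad\text{for all }G\in\mathcal G_{\le m},\ G'\in\mathcal K.\tag{3.1}$$

Both proofs are in the Appendix.

Let $F_n$ be the empirical distribution function. Following Deely and Kruse (1968) and Chen (1995), take any estimator $\hat G_n\in\mathcal G_{\le m}$ with

$$\|F(\cdot,\hat G_n)-F_n\|_\infty\le\inf_{G\in\mathcal G_{\le m}}\|F(\cdot,G)-F_n\|_\infty+\frac1n.\tag{3.2}$$

**THEOREM 2.** *Under the conditions of Lemma 3, there is a constant $C$ such that, for all $n$,*

$$\sup_{G\in\mathcal K}E_G\,W_q(\hat G_n,G)^q\le Cn^{-1/2}.$$

*In particular, $W_1(\hat G_n,G)=O_p(n^{-1/(2q)})$ uniformly for $G\in\mathcal K$.*

**PROOF.** The triangle inequality and (3.2) give

$$D(\hat G_n,G)\le2\|F_n-F(\cdot,G)\|_\infty+1/n.$$

The Dvoretzky–Kiefer–Wolfowitz inequality [Massart (1990)] states that $P\{\sqrt n\,\|F_n-F\|_\infty>t\}\le2e^{-2t^2}$ for every sampling distribution $F$ and all $t>0$. Integrating over $t$ gives $E_GD(\hat G_n,G)\le4n^{-1/2}$. Now apply (3.1), and then Markov's inequality for the last assertion. $\square$

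To recover the known statements, fix $G_0\in\mathcal G_{m_0}$. Choose $\varepsilon>0$ smaller than the $W_1$-distance from $G_0$ to the compact set $\mathcal G_{\le m_0-1}$; any $\varepsilon$ will do if $m_0=1$. Each item below assumes strong identifiability of the corresponding order $q$.

1. Take $\mathcal K=\{G\in\mathcal G_{\le m_0}:W_1(G,G_0)\le\varepsilon\}$ in case (a). Under Chen's own hypotheses, the rate $n^{-1/4}$ holds at $G_0$, and uniformly over nearby distributions with no more support points than $G_0$.

2. Take $\mathcal K=\{G\in\mathcal G_{\le m}:W_1(G,G_0)\le\varepsilon\}$ in case (b). The rate $n^{-1/(4(m-m_0)+2)}$ holds uniformly on the whole neighborhood. By Theorem 1, it is optimal if (A$_q$) holds at an interior support point of $G_0$. For $m_0=m$ the rate is $n^{-1/2}$, so Chen's Theorem 2 is true as printed in that case.

3. Take $m_0=1$ and $\mathcal K=\mathcal G_{\le m}$ in case (b). The rate $n^{-1/(4m-2)}$ holds uniformly over the entire model.

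Items 2 and 3 contain Theorem 3.3 of Heinrich and Kahn (2018). Lemma 3(a) contains the pointwise correction of Chen's Lemma 2 given in their Theorem 4.7.

## 4. Verifying the conditions

Location and scale families are treated by Chen (1995, Theorem 3) and Heinrich and Kahn (2018, Theorem 2.4). For completeness we check a standard class that includes the normal family with unit variance and the Poisson family in its natural parameter.

**PROPOSITION 1.** *Let $f(x,\theta)=\exp\{\theta x-\kappa(\theta)\}$, where the support of $\mu$ is unbounded above and $\Theta$ lies in the interior of the natural parameter space. Then, for every $q$, the family is strongly identifiable of order $q$ and satisfies* (A$_q$) *at every interior point of $\Theta$.*

**PROOF.** We have $f^{(k)}(x,\theta)=P_k(x,\theta)f(x,\theta)$, where $P_k$ is a monic polynomial of degree $k$ in $x$ with coefficients smooth in $\theta$. The integrand in (A$_q$) is at most $C(1+|x|)^{2q}e^{ax+2\eta|x|}$, which is integrable for small $\eta$.

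Similar bounds permit differentiation of $F$ under the integral sign. A linear relation among the $F^{(k)}(\cdot,a_j)$ therefore gives $\sum_jR_j(x)e^{a_jx}=0$ for $\mu$-almost every $x$, where $R_j$ is the corresponding combination of the $e^{-\kappa(a_j)}P_k(\cdot,a_j)$. This identity holds along a sequence $x\to\infty$. The term with the largest $a_j$ among those with $R_j\ne0$ would dominate, so every $R_j$ vanishes. Since the $P_k$ have different degrees, all coefficients of the relation vanish. $\square$

Now take the family $N(\theta,1)$ with $\Theta=[-1,1]$, $m=2$ and $G_0=\delta_0$. It satisfies all the hypotheses of Chen's Theorem 2, by Proposition 1 and the boundedness of $F'''$. With $q=3$, construction (2.1) gives

$$G_h^+=\tfrac14\delta_{-h}+\tfrac34\delta_h,\qquad G_h^-=\tfrac34\delta_0+\tfrac14\delta_{2h}.$$

Both tend to $G_0$. By Theorem 1, every estimator has an error of order at least $n^{-1/6}$, with probability bounded away from zero, at one of them. A uniform rate $n^{-1/4}$ is thus impossible. Heinrich and Kahn give an example of the same kind.

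## APPENDIX

**PROOF OF LEMMA 1.** For nonnegative numbers, $\sqrt{(b+p)(b+p')}\ge b+\sqrt{pp'}$. Taking $b=f(x,G_0)-wf(x,a)$ and integrating gives

$$1-\rho(G_h^+,G_h^-)\le w\{1-\rho(Q_h^+,Q_h^-)\}.$$

It remains to bound the right side.

Assume (A$_q$), and write $f_\pm=f(\cdot,Q_h^\pm)$. Then $f_-\ge2^{1-q}f(\cdot,a)$. Applying the fundamental theorem of calculus $q$ times,

$$|f_+(x)-f_-(x)|=2^{1-q}h^q\Big|\int_{[0,1]^q}f^{(q)}\big(x,a+h(u_1+\dots+u_q-1)\big)\,du\Big|.$$

Hence, by Jensen's inequality and Fubini's theorem,

$$2\{1-\rho(Q_h^+,Q_h^-)\}=\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2d\mu\le\int\frac{(f_+-f_-)^2}{f_-}\,d\mu\le Ch^{2q}.$$

Assume instead $q=2$ and (B). Put

$$y(t)=\frac{f(X,a+t)}{f(X,a)},\qquad v(t)=\frac{y(t)+y(-t)}2,\qquad S=\max_{|t|\le h}y(t),\qquad Z=\{A^2+L(X)\}h^4.$$

Then $\rho(Q_h^+,Q_h^-)=E\sqrt{v(h)}$. Taylor's formula gives $|v(t)-1-At^2/2|\le ZS/24$ for $|t|\le h$.

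Suppose $Z\le1$. Since $0\le y\le2v$, we have $S\le3+S/12$, so $S\le4$. Thus $|v(h)-1-Ah^2/2|\le Z/6$ and $\{v(h)-1\}^2\le Z$. The inequality $\sqrt v\ge1+(v-1)/2-(v-1)^2/2$ now yields

$$\sqrt{v(h)}\ge1+Ah^2/4-2Z.$$

This also holds when $Z>1$, because then $|A|h^2\le Z$ and the right side is negative. Take expectations, using $EA=0$ and $EZ=O(h^4)$. $\square$

**PROOF OF LEMMA 2.** Let $s\le q$ be the number of sign changes. At each one, choose a point strictly between the two atoms involved, and call these points $t_1<\dots<t_s$. Put $p_0=1$ and $p_k(\theta)=(\theta-t_1)\cdots(\theta-t_k)$. All masses of $p_s\,d\nu$ then have the same sign.

At every atom $\theta$ of $\nu$, Newton's interpolation formula reads

$$\varphi(\theta)=\sum_{k<s}\varphi[t_1,\dots,t_{k+1}]\,p_k(\theta)+\varphi[t_1,\dots,t_s,\theta]\,p_s(\theta).$$

The brackets denote divided differences. By Rolle's theorem, a divided difference at $k+1$ distinct points of $I$ equals $\varphi^{(k)}(\xi)/k!$ for some $\xi\in I$.

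Integrate the formula against $\nu$. Since $p_s\,d\nu$ has one sign, the last term becomes $\int p_s\,d\nu$ times a weighted average of values of $\varphi^{(s)}/s!$ on $I$. By continuity, this average is itself such a value. The lemma follows with $c_k=\int p_k\,d\nu/k!$ for $k\le s$ and $c_k=0$ for $k>s$. $\square$

**PROOF OF LEMMA 3.** Suppose that (3.1) fails. Then there are $G_n\in\mathcal G_{\le m}$ and $G_n'\in\mathcal K$ with

$$W_q(G_n,G_n')^q>nD(G_n,G_n').\tag{A.1}$$

Pass to a subsequence along which each of the two distributions has a fixed number of support points, and all support points and weights converge. Let $a_1,\dots,a_r$ be the distinct limits of the support points. Let $I_{nj}$ be the smallest interval containing those support points of $G_n$ and $G_n'$ that tend to $a_j$. These intervals shrink to the $a_j$ and are eventually disjoint. Put $\nu_n=G_n-G_n'$.

*Counting sign changes.* Since $W_q$ is bounded, (A.1) gives $D(G_n,G'_n)\to0$. The limits of $G_n$ and $G_n'$ therefore have the same mixture, and they coincide by linear independence. This common limit lies in $\mathcal K$, so it has at least $m_0$ support points. Consequently, each $I_{nj}$ misses at least $m_0-1$ support points of $G_n$ and at least $m_0-1$ of $G_n'$.

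In case (a), $\nu_n$ thus has at most one negative mass in $I_{nj}$. In case (b), it has at most $2(m-m_0+1)=q+1$ atoms there. In both cases it has at most $q$ sign changes in $I_{nj}$. Lemma 2 gives coefficients $c_{njk}$ such that, for every $\varphi$ of class $C^q$,

$$\int\varphi\,d\nu_n=\sum_{j=1}^r\sum_{k=0}^qc_{njk}\,\varphi^{(k)}(\xi_{njk})\qquad\text{for some }\xi_{njk}\in I_{nj}.\tag{A.2}$$

Let $M_n=\sum_{j,k}|c_{njk}|$. Below, $C$ denotes constants independent of $n$.

*The coefficients control $W_q^q$.* Let $z_1<\dots<z_N$, with $N\le2m$, be the combined support of $G_n$ and $G_n'$. Put $\Delta_i=z_{i+1}-z_i$ and $H_i=G_n(z_i)-G_n'(z_i)$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and use $\varphi(\theta)=\chi\{(\theta-z_i)/\Delta_i\}$ in (A.2). The left side is $H_i$. Since $\Delta_i\le\operatorname{diam}\Theta$, we have $|\varphi^{(k)}|\le C\Delta_i^{-q}$ for $0\le k\le q$. Hence

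$$|H_i|\,\Delta_i^q\le CM_n.$$

The distance $|G_n^{-1}(u)-G_n'^{-1}(u)|$ is the sum of the gaps $\Delta_i$ lying between the two quantiles. The $i$th gap does so for $u$ in an interval of length $|H_i|$. By Minkowski's inequality,

$$W_q(G_n,G_n')\le\sum_{i<N}\Delta_i|H_i|^{1/q}\le CM_n^{1/q}.\tag{A.3}$$

In particular $M_n>0$, by (A.1).

*The distance $D$ controls the coefficients.* Along a further subsequence, $c_{njk}/M_n\to\alpha_{jk}$ with $\sum|\alpha_{jk}|=1$. By strong identifiability, there is an $x$ for which $\sum\alpha_{jk}F^{(k)}(x,a_j)\ne0$. Use $\varphi=F(x,\cdot)$ in (A.2). Since $\xi_{njk}\to a_j$,

$$\liminf_{n\to\infty}\frac{D(G_n,G_n')}{M_n}\ge\Big|\sum_{j,k}\alpha_{jk}F^{(k)}(x,a_j)\Big|>0.$$

Together with (A.3), this contradicts (A.1). $\square$
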